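# THE RADIUS OF LOCAL OPTIMALITY UNDER SECOND-ORDER SUFFICIENT CONDITIONS FOR THE CONTROL OF TWO-DIMENSIONAL NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In velocity tracking for the instationary two-dimensional Navier-Stokes equations, second-order sufficient conditions imply that a stationary control is optimal in some $L^s$-ball. We study the worst-case radius of this ball over all initial velocities and targets. The Reynolds number $\mathrm{Re}$ is formed with the $L^2$-norm of the initial velocity and the $L^1(L^2)$-norm of the control. If the other parameters are fixed and the cost is bounded, the radius is at least $\exp(-C\,\mathrm{Re}^2)$ for large $\mathrm{Re}$. This order is attained in every bounded Lipschitz domain, provided the box constraints contain a neighborhood of zero. In the example, the second derivative is coercive on the whole control space, uniformly in $\mathrm{Re}$. Nevertheless, a change of the control by at most $\exp(-c\,\mathrm{Re}^2)$ in $L^\infty$ lowers the cost by an amount independent of $\mathrm{Re}$.

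**Key words.** Optimal control, Navier-Stokes equations, second-order sufficient conditions, radius of optimality, Reynolds number, hydrodynamic instability

**AMS subject classifications.** Primary 49K20, Secondary 35Q30, 76E05

## 1. Introduction.

A second-order sufficient condition certifies that a stationary control is better than all other admissible controls in some ball around it. The value of this certificate depends on the size of the ball. In this paper, we determine how small the ball can be for the distributed control of two-dimensional flows at large Reynolds number.

Our starting point is the work of Tröltzsch and Wachsmuth [17], who treat box constraints and initial velocities of finite energy. They assume coercivity of the Lagrangian in the feasible directions that vanish on the strongly active sets. From this they derive quadratic growth in $L^q$ on an $L^s$-ball, where $4/3\le q\le2$ and $s=q/(2-q)$.

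Second-order conditions also underlie the numerical analysis of Hinze and Kunisch [12] and of Casas and Chrysafinos [3]. They were refined in an abstract setting by Casas and Tröltzsch [5]. Casas and Kunisch [4] extended them to measure-valued controls, and Domínguez Corella, Jork, Nečasová and Simon [9] to bang-bang controls. These sufficiency theorems assert that a positive radius exists. To our knowledge, its worst-case order has not been determined.

In [17], the radius comes from a Lipschitz estimate for the state, whose constant contains a Gronwall factor $\exp(C|y_0|_{L^2}^2/\nu^2)$. Tracking this factor gives a radius of at least $\exp(-C\,\mathrm{Re}^2)$ when the other parameters are fixed and the cost is bounded, see Theorem 3.2. One might hope for much more, since uniform coercivity is a strong assumption on the reference flow.

Our main result, Theorem 6.1, shows that the order cannot be improved. Let the bounded Lipschitz domain, the final time, the control weight $\gamma>0$ and the viscosity $\nu\le1$ be arbitrary, and let the box contain a fixed neighborhood of zero. For every large $R$ we construct a smooth initial velocity, targets bounded in $L^2$ independently of $R$, and a stationary pair $(\bar y,\bar u)$ with $\mathrm{Re}\le R$. The second derivative at this pair is at least $\gamma/2$ on the whole of $L^2$. Still, there is an admissible pair $(y,u)$ with

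$$\|u-\bar u\|_{L^\infty}\le e^{-c_0R^2},\qquad J(y,u)\le J(\bar y,\bar u)-\nu^2,$$

where $c_0>0$ is an absolute constant. Thus the order of the radius is improved neither by passing to $L^\infty$-neighborhoods nor by demanding coercivity in all directions.

The construction has two parts. First, we exhibit an exact unforced flow, made of thin concentric jets, that hands a growing perturbation from each dyadic scale to the next. Every scale costs the same energy, so an energy of order $R^2$ pays for a number of amplifications of order $R^2$.

Instability alone does not make the radius small: if the uncontrolled flow meets the targets, the zero control is globally optimal. The second part is therefore the choice of the targets. We arrange that the adjoint state is nearly a multiple of the state, with a factor that changes sign in time. The second-order term then compares the energy gained by a perturbation in two consecutive time intervals. Linearized perturbations keep growing, which gives coercivity. Nonlinear perturbations saturate, which gives the better control.

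Several ideas are borrowed. Instability in similarity variables was proposed as a mechanism of ill-posedness by Jia and Šverák [14]. It was realized with a force by Vishik [18] and by Albritton, Brué and Colombo [1], who use a large amplitude to make the Euler operator dominant. For the unforced planar equations, numerical evidence of non-uniqueness is given in [2]. Data on infinitely many separated scales appear in Coiculescu and Palasek [7], and nested unstable rings for the Euler equations in Coiculescu [6].

The long-wave instability of a single jet goes back to Drazin and Howard [10], and we use Howard's substitution [13]. Our treatment of slowly varying operators follows the theory of exponential dichotomies [8]. The growth of the derivative of the solution map with the Reynolds number was studied, for Sobolev-regular reference flows, by Li [15] and Feng and Li [11].

## 2. The optimal control problem.

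**2.1. The state equation.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $Q=\Omega\times(0,T)$, $0<\nu\le1$ and $\gamma>0$. Given $y_T\in L^2(\Omega)^2$ and $y_Q\in L^2(Q)^2$, we minimize

$$J(y,u)=\frac12|y(T)-y_T|^2+\frac12\|y-y_Q\|_2^2+\frac\gamma2\|u\|_2^2$$

subject to

$$y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0,\quad y|_{\partial\Omega}=0,\quad y(0)=y_0, \tag{2.1}$$

and to $u\in U_{ad}=\{u:\ u_{a,i}\le u_i\le u_{b,i},\ i=1,2\}$, where $u_a,u_b\in L^2(Q)^2$.

For fields, $|\cdot|$ and $(\cdot,\cdot)$ refer to $L^2$ in space, $|\cdot|_p$ to $L^p$ in space, and $\|\cdot\|_p$ to $L^p(Q)$. The spaces $H$ and $V$ are the closures in $L^2$ and $H_0^1$ of the solenoidal test fields, and $y_0\in H$. The form $b(u,v,w)=\int(u\cdot\nabla)v\cdot w\,dx$ is antisymmetric in $v,w$ on $V$, and

$$|v|_4^2\le\sqrt2\,|v|\,|\nabla v|. \tag{2.2}$$

Equation (2.1) has a unique weak solution in $W(0,T)=\{y\in L^2(0,T;V):y_t\in L^2(0,T;V')\}$, which depends continuously on $u$, see [16]. For $t'\le t$ it satisfies

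$$|y(t)|^2+2\nu\int_{t'}^t|\nabla y|^2\le\Big(|y(t')|+\int_{t'}^t|u|\Big)^2. \tag{2.3}$$

For a reference state $\bar y$ and $h,F\in L^2$, we consider weak solutions $z\in W(0,T)$ of

$$z_t-\nu\Delta z+(\bar y\cdot\nabla)z+(z\cdot\nabla)\bar y+\nabla p=h+\operatorname{div}F. \tag{2.4}$$

There is exactly one for each initial value in $H$. For $F=0$ we call (2.4) the *linearized equation*. The difference $z=y-\bar y$ of two states solves (2.4) with $h=u-\bar u$ and $F=-z\otimes z$, and we call this the *difference equation*. In both cases,

$$\frac12\frac d{dt}|z|^2+\nu|\nabla z|^2+b(z,\bar y,z)=(h,z). \tag{2.5}$$

**2.2. Optimality conditions.** The adjoint state $\bar\lambda\in L^2(0,T;V)$ of an admissible pair $(\bar y,\bar u)$ is characterized by the identity

$$(\bar y(T)-y_T,z(T))+\int_Q(\bar y-y_Q)\cdot z=\int_Q\big(h\cdot\bar\lambda-F:\nabla\bar\lambda\big) \tag{2.6}$$

for all solutions of (2.4) with $z(0)=0$. The pair is *stationary* if $\bar u$ is the pointwise projection of $-\bar\lambda/\gamma$ onto the box. Put

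$$\mathcal Q(z)=\frac12|z(T)|^2+\frac12\|z\|_2^2+\int_0^Tb(z,\bar\lambda,z)\,dt .$$

Applying (2.6) to the difference equation, we obtain the exact expansion

$$J(y,u)-J(\bar y,\bar u)=\int_Q(\gamma\bar u+\bar\lambda)\cdot(u-\bar u)+\frac\gamma2\|u-\bar u\|_2^2+\mathcal Q(y-\bar y). \tag{2.7}$$

Let $z_h$ solve the linearized equation with $z_h(0)=0$. The second derivative of the Lagrangian in the direction $(z_h,h)$ is

$$\mathcal L''[h]^2=\gamma\|h\|_2^2+2\mathcal Q(z_h).$$

Fix $q\in[4/3,2]$ and $s=q/(2-q)\in[2,\infty]$. With constants $\varepsilon,\delta>0$, the condition of [17, Section 4.4] reads as follows.

**(SSC)** *The inequality $\mathcal L''[h]^2\ge\delta\|h\|_q^2$ holds for all $h\in U_{ad}-\bar u$ such that $h_i=0$ on $Q_{\varepsilon,i}=\{|\gamma\bar u_i+\bar\lambda_i|>\varepsilon\}$, $i=1,2$.*

DEFINITION 2.1 (Reynolds number). *The Reynolds number of the pair $(\bar y,\bar u)$ is*

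$$\mathrm{Re}=\frac1\nu\Big(|y_0|+\int_0^T|\bar u(t)|\,dt\Big).$$

This quantity is dimensionless in two space dimensions.

## 3. A guaranteed radius.

This section repeats the argument of [17, Theorems 3.16 and 4.12] with explicit constants. We write $\|z\|_*=|z(T)|+\|z\|_2+\|z\|_4$.

LEMMA 3.1. *There is $C=C(T)\ge1$ such that, with $E=C\nu^{-1}\exp(2\,\mathrm{Re}^2)$, every solution of (2.4) with $z(0)=0$ satisfies*

$$\|z\|_*\le E\,(\|h\|_q+\|F\|_2).$$

*For the difference equation, the term $\|F\|_2$ can be omitted.*

*Proof.* By (2.2),

$$2|b(z,\bar y,z)|\le\frac\nu2|\nabla z|^2+\frac4\nu|\nabla\bar y|^2|z|^2,$$

and (2.3) gives $\frac4\nu\|\nabla\bar y\|_2^2\le2\,\mathrm{Re}^2$. We test (2.4) with $z$ and apply Gronwall's lemma:

$$|z(t)|^2+\nu\int_0^t|\nabla z|^2\le2e^{2\mathrm{Re}^2}\big(\|h\|_q\|z\|_{q'}+\nu^{-1}\|F\|_2^2\big).$$

By (2.2), $\|z\|_*^2$ is at most $C\nu^{-1/2}$ times the supremum of the left-hand side. The conjugate exponent satisfies $2\le q'\le4$, so $\|z\|_{q'}\le\|z\|_*$, and the estimate follows. For the difference equation we start from (2.5). ∎

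THEOREM 3.2. *Let $(\bar y,\bar u)$ be stationary and satisfy (SSC) with $\varepsilon,\delta\in(0,1]$. Then*

$$J(y,u)\ge J(\bar y,\bar u)+\frac\delta8\|u-\bar u\|_q^2$$

*for all admissible pairs with*

$$\|u-\bar u\|_s\le\frac{c\,\varepsilon\,\delta\,\nu^{10}}{1+J(\bar y,\bar u)}\,\exp(-20\,\mathrm{Re}^2),$$

*where $c>0$ depends only on $\Omega$ and $T$.*

*Proof.* Let $D=(2J(\bar y,\bar u))^{1/2}$. Lemma 3.1 and (2.6) give $\|\nabla\bar\lambda\|_2\le DE$.

Split $h=u-\bar u$ into $h^0+h^1$, where $h_i^1=h_i$ on $Q_{\varepsilon,i}$ and $h^1_i=0$ elsewhere. Put $z=y-\bar y$ and $z^0=z_{h^0}$. By Lemma 3.1,

$$\|z\|_*,\ \|z^0\|_*\le E\|h\|_q,\qquad\|z-z^0\|_*\le E\|h^1\|_q+E^3\|h\|_q^2 .$$

With $K=2(1+D)E^5$, it follows that

$$|\mathcal Q(z)-\mathcal Q(z^0)|\le K\|h\|_q\big(\|h^1\|_q+\|h\|_q^2\big).$$

The first-order term in (2.7) is at least $\varepsilon\|h^1\|_1$, and (SSC) applies to $h^0$. Using $\|h^0\|_q^2\ge\frac12\|h\|_q^2-\|h^1\|_q^2$ and Young's inequality, we find

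$$J(y,u)-J(\bar y,\bar u)\ge\varepsilon\|h^1\|_1-\Big(\frac\delta2+\frac{4K^2}\delta\Big)\|h^1\|_q^2+\Big(\frac{3\delta}{16}-K\|h\|_q\Big)\|h\|_q^2 .$$

Since $\|h^1\|_q^2\le\|h^1\|_1\|h\|_s$ and $\|h\|_q\le C\|h\|_s$, the claimed growth holds for $\|h\|_s\le c\,\varepsilon\delta K^{-2}$. ∎

## 4. An unstable vortex in the plane.

In this section $\nu=1$ and the domain is $\mathbb R^2$. Nothing in it depends on the data of the control problem.

**4.1. Concentric jets.** A field $\omega(|x|,t)\,x^\perp$ is solenoidal, and its convective term is a gradient. It solves the heat equation, and hence the unforced Navier-Stokes equations, if $\omega_t=\Delta_4\omega$. Here $\Delta_4=\partial_r^2+3r^{-1}\partial_r$ is the radial Laplacian of $\mathbb R^4$.

Fix a real function $0\ne g\in C_c^\infty(-1,1)$. For $0<\ell\le1/4$, define

$$a(\cdot,t)=\ell^{-1/2}e^{t\Delta_4}\Delta_4^2\big[g(\cdot-1/\ell)\big],\qquad\omega_j(r,t)=4^ja(2^jr,4^jt),\qquad\omega=\sum_{j\in\mathbb Z}\omega_j .$$

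At $t=0$, the $\omega_j$ are supported in separated annuli of relative width of order $\ell$. With $C$ independent of $\ell$, we have

$$|\partial_r^ma(r,t)|\le C\ell^{-1/2}(1+t)^{-2-m/2}\exp\Big(-\frac{|r-1/\ell|}{\sqrt{1+t}}\Big),\qquad m=0,1. \tag{4.1}$$

To see this, let the derivatives act on $g$ if $t\le1$, and on the heat kernel of $\mathbb R^4$ if $t\ge1$. In both cases the kernel is only integrated over distances at least $|r-1/\ell|-1$.

As $\ell\to0$, we have $|(1/\ell+\zeta)e_1+x|-1/\ell\to\zeta+x_1$ for $x\in\mathbb R^4$. The convolution formula therefore gives

$$\ell^{1/2}a(1/\ell+\zeta,t)\to G(\zeta,t):=(e^{t\partial_\zeta^2}g^{(4)})(\zeta), \tag{4.2}$$

locally uniformly in $\zeta\in\mathbb R$ and $t>0$.

We use the variable $\xi=\log(\ell r)$, and a prime denotes $\partial_\xi$. Put

$$\xi_j=-j\log2,\qquad m_j(t)=16^j\int_{\mathbb R}G(\zeta,4^jt)^2d\zeta,\qquad[f]=\sup_{\xi\in\mathbb R}\int_\xi^{\xi+1}|f| .$$

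The functions $m_j$ are positive and continuous, and $m_j(4)=m_{j+1}(1)/16$.

LEMMA 4.1. *On $1\le t\le4$ we have $m_j(t)\le C4^{-|j|}$ and $[\omega^2]\le C$, with $C$ independent of $\ell$. Let $\sigma_0>0$, and consider a sequence of triples $(\ell,t,c)$ with $\ell\to0$, $t\to t_*$ in $[1,4]$, and $c\in\mathbb C$, $\Im c\ge\sigma_0$. Put $w=(1-\omega/c)^2$. Then the following hold along the sequence.*

*(i) The measures $\omega^2d\xi$ converge vaguely to $\sum_jm_j(t_*)\delta_{\xi_j}$. Moreover, $\limsup\,[1_{\{|\xi|>n\}}\omega^2]$ tends to zero as $n\to\infty$.*

*(ii) $[\omega]+[w^{-1}-1]\to0$.*

*Proof.* Let $\ell_j=3\ell\,2^{\max(j,0)}$. For $1\le t\le4$, (4.1) implies

$$|\omega_j|\le C\ell^{-1/2}4^{-|j|}\exp\big(-|e^{\xi-\xi_j}-1|/\ell_j\big). \tag{4.3}$$

The integral of the exponential over any unit interval is at most $C\ell_j$. Hence

$$[\omega_j]\le C\ell^{1/2}2^{-|j|},\qquad[\omega_j^2]^{1/2}\le C2^{-|j|}.$$

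This proves $[\omega]\to0$ and $[\omega^2]\le C$. By (4.2) and Fatou's lemma, it also proves the bound on $m_j$.

Let $\kappa>0$. We first discard the terms with large $|j|$ and then use (4.3) for the others. This yields $j_0$ and $n$ such that

$$[1_{\mathbb R\setminus I}\,\omega^2]\le\kappa\quad\text{for small }\ell,\qquad I=\bigcup_{|j|\le j_0}[\xi_j-n\ell,\xi_j+n\ell].$$

By (4.2) and (4.3), the value of $\ell^{1/2}\omega$ at $\xi=\xi_j+\ell\zeta$ converges to $G_j(\zeta)=4^jG(\zeta,4^jt_*)$, uniformly for $|\zeta|\le n$. These two facts give (i).

For (ii), we use

$$|w^{-1}-1|\le\frac{2|\omega|}{\sigma_0}+\frac{\omega^2}{|c-\omega|^2}.$$

Outside $I$, the last term contributes at most $\kappa/\sigma_0^2$. Its integral over the $j$-th interval of $I$ is

$$\int_{-n}^n\frac{(\ell^{1/2}\omega)^2}{|c-\omega|^2}\,d\zeta,$$

and the integrand is bounded. Along a subsequence, $\ell^{1/2}\Re c\to c_*\in[-\infty,\infty]$. Then $|c-\omega|\to\infty$ wherever $G_j(\zeta)\ne c_*$. This holds almost everywhere, because $G_j$ is analytic and not constant. Dominated convergence completes the proof. ∎

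**4.2. The inviscid operator at a fixed time.** Let $\mathbb H$ be the space of complex solenoidal fields in $L^2(\mathbb R^2)^2$. In polar coordinates $(r,\vartheta)$, let $\mathbb H_2$ be the subspace of the fields $\nabla^\perp(\psi(\xi)e^{2i\vartheta})$ with $\psi\in H^1(\mathbb R)$. The squared norm of such a field is $2\pi\int(|\psi'|^2+4|\psi|^2)\,d\xi$.

By rotational symmetry, $\mathbb H_2$ is invariant under the heat semigroup and under the Euler operator linearized at $\omega(\cdot,t)x^\perp$. We denote the restriction of the latter by $L(t)$. The linearized vorticity equation is

$$(\partial_t+2i\omega)(\psi''-4\psi)=2i(2\omega'+\omega'')\psi. \tag{4.4}$$

An integration by parts gives

$$(L\psi,\varphi)_{\mathbb H}=-4\pi i\int\omega\,(\psi'\bar\varphi'+4\psi\bar\varphi)\,d\xi+4\pi i\int\omega'\psi\,(\bar\varphi'-2\bar\varphi)\,d\xi .$$

For fixed $\ell$, (4.1) shows that $\omega$ and $\omega'$ are bounded, and they are continuous in $t\in[1,4]$ with respect to the supremum norm. As $\xi\to\pm\infty$, $\omega$ has finite limits and $\omega'\to0$.

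Thus $L(t)$ is bounded and norm continuous in $t$. It is the sum of a skew-adjoint operator $L_0(t)$ and a compact operator $L_1(t)$, given by the two integrals. In particular, its spectrum off the imaginary axis consists of isolated eigenvalues.

Different jets dominate at different times. The next lemma shows that a spectral gap stays open while one jet takes over from another.

LEMMA 4.2. *There exist $\ell\in(0,1/4]$ and a continuous function $\sigma:[1,4]\to(0,\infty)$ with $\sigma(4)=\sigma(1)/4$ such that, for every $t\in[1,4]$, the operator $L(t)$ has no spectrum with real part $2\sigma(t)$ and has an eigenvalue with larger real part.*

*Proof. Step 1: the limit problem.* Let $\mathcal B$ be the space of bounded functions on $\mathbb R$ that are uniformly Hölder continuous with exponent $1/2$. The operator

$$K_tf=\frac34\sum_jm_j(t)\,e^{-2|\cdot-\xi_j|}f(\xi_j)$$

is compact on $\mathcal B$ and norm continuous in $t$. Its nonzero eigenvalues are those of the matrix

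$$\tfrac34\big(m_i^{1/2}\,4^{-|i-j|}\,m_j^{1/2}\big)_{i,j\in\mathbb Z},$$

acting on square summable sequences. This matrix is compact, symmetric and positive definite, and all its entries are positive. By the Perron-Frobenius theorem, its largest eigenvalue is simple.

Denote the two largest eigenvalues by $\sigma_1(t)^2>\sigma_2(t)^2$, with $\sigma_i>0$. They are continuous, and $\sigma_i(4)=\sigma_i(1)/4$. We set

$$\sigma=\tfrac12(\sigma_1+\sigma_2),\qquad\sigma_0=\tfrac12\min\sigma,\qquad\mathcal F_t(c)=I+c^{-2}K_t .$$

The operator $\mathcal F_t(i\sigma_1(t))$ is not invertible. On the line $\Im c=\sigma(t)$ and on the circle $|c-i\sigma_1|=(\sigma_1-\sigma_2)/4$, the inverse of $\mathcal F_t(c)$ exists and is bounded uniformly in $c$ and $t$.

*Step 2: reduction of the eigenvalue problem.* Let $\Im c\ge\sigma_0$ and $w=(1-\omega/c)^2$. In the equation $L(t)\psi=-2ic\,\psi$ we substitute $\psi=(\omega-c)f$. By (4.4), it becomes

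$$(wf')'=w'f+4wf .$$

For $X=(f,\,w(f'-f))^T$, this is the system

$$X'=\begin{pmatrix}1&w^{-1}\\3w&-1\end{pmatrix}X=ZX+Z_1X+3c^{-2}\omega^2f\,e_2, \tag{4.5}$$

where

$$Z=\begin{pmatrix}1&1\\3&-1\end{pmatrix},\qquad Z_1=\begin{pmatrix}0&w^{-1}-1\\-6\omega/c&0\end{pmatrix}.$$

The coefficient matrix has limits at $\pm\infty$, both with eigenvalues $\pm2$. Hence bounded solutions decay exponentially and give $\psi\in H^1$. Conversely, $\psi\in H^1$ implies $X,X'\in L^2$, so $X$ is bounded. Therefore $-2ic$ is an eigenvalue if and only if (4.5) has a nonzero bounded solution.

The bounded Green function of $\partial_\xi-Z$ is

$$\mathcal G(\xi)=e^{-2|\xi|}\big(\tfrac12\operatorname{sgn}(\xi)I-\tfrac14Z\big).$$

By Lemma 4.1(ii), the norm of $X\mapsto\mathcal G*(Z_1X)$ on $L^\infty$ tends to zero as $\ell\to0$, uniformly in $t$ and $c$. We eliminate this term by a Neumann series and take the first component. Bounded solutions of (4.5) then correspond to solutions $f\in L^\infty$ of

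$$f=-c^{-2}K_{\ell,t}f+\mathcal Ef,\qquad K_{\ell,t}f=\tfrac34e^{-2|\cdot|}*(\omega^2f).$$

Here $\mathcal E$ is holomorphic in $c$ and tends to zero in $\mathcal L(L^\infty)$, uniformly in $t$ and $c$.

The operators $K_{\ell,t}:L^\infty\to W^{1,\infty}$ are uniformly bounded. Taking $(I-\mathcal E)f$ as the unknown, we see that $-2ic$ is an eigenvalue if and only if

$$\mathcal F_{\ell,t}(c)=I+c^{-2}K_{\ell,t}(I-\mathcal E)^{-1}$$

has a nontrivial kernel in $\mathcal B$.

*Step 3: passage to the limit.* The functions $e^{-2|\xi-\cdot|}f$, with $\xi\in\mathbb R$ and $\|f\|_{\mathcal B}\le1$, are bounded and equicontinuous. Thus Lemma 4.1(i) gives $K_{\ell,t}-K_t\to0$ in $\mathcal L(\mathcal B,L^\infty)$, uniformly in $t$. The inequality $\|f\|_{\mathcal B}^2\le C\|f\|_{L^\infty}\|f\|_{W^{1,\infty}}$ improves this to convergence in $\mathcal L(\mathcal B)$. Hence $\mathcal F_{\ell,t}(c)-\mathcal F_t(c)\to0$ in norm, uniformly in $t$ and $\Im c\ge\sigma_0$.

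For small $\ell$, the operator $\mathcal F_{\ell,t}(c)$ is therefore Fredholm of index zero, and it has a uniformly bounded inverse on the line and on the circle of Step 1. Suppose it were invertible throughout the disc. The maximum principle would give the same bound for its inverse at the center. For small $\ell$, $\mathcal F_t(i\sigma_1)$ would then be invertible, which is false. So the kernel is nontrivial at some point of the disc. The disc lies above the line and $\Re(-2ic)=2\Im c$, which proves the lemma. ∎

**4.3. The period map.** From now on $\ell$ is fixed. For an amplitude $\alpha>0$ and $N\in\mathbb N$, we set

$$Y=\alpha\,\omega\,x^\perp,\qquad Y_N=\alpha\sum_{j\le N}\omega_j\,x^\perp .$$

Let $\varrho_j=(4^{-j}+t)^{1/2}$. By (4.1), the $j$-th term of $\nabla^mY$ is bounded by $C4^{-j}\varrho_j^{-3-m}e^{-|x|/(2\varrho_j)}$. Summation gives the pointwise bounds

$$|\nabla^mY_N(x,t)|\le C\big(|x|+\sqrt t+2^{-N}\big)^{-1-m},\qquad|(Y-Y_N)(x,t)|\le C4^{-N}t^{-3/2} \tag{4.6}$$

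for $m=0,1$. The first bound also holds for $Y$, with $N=\infty$.

The dilations $S_rv=r\,v(r\,\cdot)$ are unitary on $\mathbb H$, and $S_2Y(4t)=Y(t)$. For solutions $z$ of the homogeneous Navier-Stokes equations linearized at $Y$, define the *period map*

$$M:\mathbb H\to\mathbb H,\qquad Mz(1)=S_2z(4).$$

Then $M^kz(1)=S_{2^k}z(4^k)$.

By the Aubin-Lions lemma and the decay of $Y$, the map $z(1)\mapsto Y\otimes z$ is compact into $L^2(\mathbb R^2\times(1,4))$. Duhamel's formula shows that $M-S_2e^{3\Delta}$ is compact. Hence the spectrum of $M$ outside the closed unit disc is discrete.

The following form of the cone argument tolerates errors that are bounded but not small.

LEMMA 4.3. *Let $\Pi$ be a bounded projection in a Hilbert space. Put $p=\|\Pi\|+\|I-\Pi\|$ and $\Phi(v)=|\Pi v|-|v-\Pi v|$. Suppose that an operator $P$ commutes with $\Pi$ and that, for some $\theta\ge16p$,*

$$|Pv|\ge2\theta|v|\ \text{ on }\operatorname{ran}\Pi,\qquad|Pv|\le\tfrac\theta2|v|\ \text{ on }\ker\Pi .$$

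*Then $|\tilde v-Pv|\le4|v|+d$ implies*

$$\Phi(\tilde v)\ge\theta\,\Phi(v)+\tfrac\theta4|v|-pd .$$

*Proof.* We have

$$\Phi(Pv)\ge2\theta|\Pi v|-\tfrac\theta2|v-\Pi v|\ge\theta\,\Phi(v)+\tfrac\theta2|v|,$$

and $\Phi$ is Lipschitz continuous with constant $p$. ∎

We shall also use that $|\Phi(v)|\le|v|$ and $\theta\ge16$.

THEOREM 4.4. *There is $\alpha>0$ such that the spectral radius of $M$ exceeds $17$.*

*Proof.* On $\mathbb H_2$, the linearized equation is $z_t=\Delta z+\alpha L(t)z$. Let $\Pi(t)\ne0$ be the Riesz projection of $L(t)$ for the spectrum with real part greater than $2\sigma(t)$, and let $\Phi_t$ be the associated functional. By Lemma 4.2, $\Pi(t)$ is norm continuous. From $4S_2L(4)=L(1)S_2$ and $4\sigma(4)=\sigma(1)$ we obtain

$$\Phi_1(S_2v)=\Phi_4(v).$$

The operators $L(t)-2\sigma(t)$ form a compact family without spectrum on the imaginary axis. By the Dunford integral, their exponential dichotomies have uniform constants. Hence there is $\bar t>0$ such that, for all $t\in[1,4]$, Lemma 4.3 applies to $\Pi(t)$, $P=e^{\bar tL(t)}$ and $\theta=e^{2\bar t\sigma(t)}$.

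Let $\alpha=n\bar t/3$ and $t_i=1+3i/n$. Denote by $P_i$ the solution operator from $t_i$ to $t_{i+1}$. We claim that

$$\limsup_{n\to\infty}\ \max_{0\le i<n}\|P_i-e^{\bar tL(t_i)}\|\le2. \tag{4.7}$$

It suffices to consider sequences with $t_i\to t_*$. In the time $\tau=\alpha(t-t_i)\in[0,\bar t]$, we may replace $L(t)$ by $L=L(t_*)=L_0+L_1$, since the resulting error tends to zero in norm. Put

$$U(\tau)=e^{\tau(\Delta/\alpha+L)},\qquad U_0(\tau)=e^{\tau(\Delta/\alpha+L_0)}.$$

Then

$$U(\bar t)-U_0(\bar t)=\int_0^{\bar t}U(\bar t-\tau)L_1U_0(\tau)\,d\tau .$$

By their Dyson series, $U$, $U_0$ and their adjoints are uniformly bounded and converge strongly as $\alpha\to\infty$. Since $L_1$ is compact, the integral converges in norm to $e^{\bar tL}-e^{\bar tL_0}$. Both $U_0(\bar t)$ and $e^{\bar tL_0}$ are contractions, which proves (4.7).

For large $n$, Lemma 4.3 now gives

$$\Phi_{t_i}(P_iv)\ge16\,\Phi_{t_i}(v)+4|v|\qquad\text{if }\Phi_{t_i}(v)\ge0 .$$

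The $P_i$ are uniformly bounded. So, for large $n$, replacing $\Phi_{t_i}$ by $\Phi_{t_{i+1}}$ on the left costs at most $|v|$. Iteration yields $\Phi_1(Mv)\ge16^n\Phi_1(v)$ for all $v\in\mathbb H_2$ with $\Phi_1(v)\ge0$. Starting from $0\ne v\in\operatorname{ran}\Pi(1)$, we conclude that the spectral radius is at least $16^n$. ∎

We fix such an $\alpha$. At $t=0$, all the jets $\alpha\omega_jx^\perp$ have the same squared $L^2$-norm. We denote this absolute constant by $e_0$.

## 5. The state equation near the vortex.

We keep $\nu=1$ and assume that $\Omega$ contains the disc $\{|x|<r_0\}$. Constants in this section depend on $r_0$ and $T$, but not on $N$ and not otherwise on $\Omega$. Elements of $H$ are extended by zero and regarded as elements of $\mathbb H$.

**5.1. Localization.** Choose a smooth radial function $0\le\chi\le1$ with compact support in the disc and $\chi=1$ near the origin. We require that $\nabla\chi$ be supported in an open gap between two consecutive jets of $Y(0)$. Put

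$$\hat Y=\chi Y,\qquad\hat Y_N=\chi Y_N,\qquad y_0=\hat Y_N(0).$$

Then $y_0$ is a solenoidal test field. By (4.6), for $0<t\le T$,

$$|y_0|^2\le e_0N+C,\qquad|\nabla\hat Y_N(t)|_\infty\le\frac{C_0}{t+4^{-N}},\qquad|\hat Y_N(t)|^2\le C\log(2+1/t). \tag{5.1}$$

The last two bounds also hold for $\hat Y$, with $N=\infty$.

The field $\hat Y_N$ is the state for the initial value $y_0$ and the force

$$f_N=-2(\nabla\chi\cdot\nabla)Y_N-(\Delta\chi)Y_N .$$

Now $Y_N$ solves the heat equation, and its initial value is bounded by $C/|x|$ and vanishes near $\operatorname{supp}\nabla\chi$. Therefore $|f_N(t)|\le Ce^{-c/t}$.

For a reference state $\bar y$, we write $\tilde y=\bar y-\hat Y_N$. For a time interval $I$, we use the scale-invariant norm

$$\|z\|_I=\sup_I|z|+\|\nabla z\|_{L^2(\Omega\times I)}+\|z\|_{L^4(\Omega\times I)}.$$

LEMMA 5.1. *(i) Let $I=(t',t'')$ and $\|\tilde y\|_{L^4(\Omega\times I)}\le1$. Then solutions of (2.4) satisfy*

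$$\|z\|_I\le C\Big(\frac{t''+4^{-N}}{t'+4^{-N}}\Big)^{C}\Big(|z(t')|+\int_I|h|\,dt+\|F\|_{L^2(\Omega\times I)}\Big).$$

*For the difference equation, the term with $F$ can be omitted.*

*(ii) If $\bar y(0)=y_0$ and $\bar u=0$ on $(0,t)$, then $\|\tilde y\|_{(0,t)}\le Ct$.*

*Proof.* By (5.1), (2.2) and Young's inequality,

$$|b(z,\bar y,z)|\le|b(z,\hat Y_N,z)|+|b(z,z,\tilde y)|\le\frac14|\nabla z|^2+\Big(\frac{C_0}{t+4^{-N}}+C|\tilde y|_4^4\Big)|z|^2 .$$

Part (i) follows from Gronwall's lemma.

In (ii), $\tilde y$ solves the difference equation with reference state $\hat Y_N$, force $-f_N$ and initial value zero. By (2.5),

$$|\tilde y(t)|\le\int_0^t(t/t')^{C_0}|f_N(t')|\,dt'\le Ct .$$

Inserting this bound into (2.5) gives $\int_0^t|\nabla\tilde y|^2\le Ct^2$. The $L^4$-norm is controlled by (2.2). ∎

For a time-dependent field $z$, we abbreviate $z^\sharp(t)=S_{\sqrt t}\,z(t)$. Note that $|z^\sharp(t)|=|z(t)|$.

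LEMMA 5.2. *For every $k\in\mathbb N$ there is $\eta\in(0,1]$ with the following property. Let $t=4^{-j}$ with $j\in\mathbb N$, and suppose that*

$$4^kt\le T,\qquad t\le\eta,\qquad4^{-N}\le\eta t,\qquad\|\tilde y\|_{L^4(\Omega\times(t,4^kt))}\le\eta .$$

*Then every solution of the linearized equation with $h=0$ on $(t,4^kt)$ satisfies*

$$|z^\sharp(4^kt)-M^kz^\sharp(t)|\le3|z(t)| .$$

*Proof.* Suppose not, and take counterexamples with $\eta\to0$. We rescale them to the time interval $(1,\Theta)$, where $\Theta=4^k$. This gives solutions $z_n$ with $|z_n(1)|=1$, on domains that eventually contain every compact set. By (4.6), the reference states have the form $Y^n+\tilde y^n$, where $Y^n\to Y$ uniformly on $\mathbb R^2\times[1,\Theta]$ and $\tilde y^n\to0$ in $L^4$.

By Lemma 5.1, the $z_n$ are bounded in $L^\infty(L^2)\cap L^2(H^1)$. For every solenoidal test field $v$, the functions $(z_n(\cdot),v)$ are equicontinuous. Along a subsequence, we therefore have $z_n(t)\rightharpoonup z(t)$ for all $t$, and $z_n\to z$ weakly in $L^2(H^1)$ and strongly in $L^2(L^2_{loc})$. The limit solves the equation linearized at $Y$ in the plane.

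Since $Y$ decays at infinity, $z_n\otimes(Y^n+\tilde y^n)\to z\otimes Y$ strongly in $L^2$. The energy identities for $z_n$ and $z$ now give

$$|z_n(\Theta)|^2+2\int_1^\Theta|\nabla z_n|^2\ \to\ 1+2\int_1^\Theta b(z,z,Y)=1-|z(1)|^2+|z(\Theta)|^2+2\int_1^\Theta|\nabla z|^2 .$$

By weak lower semicontinuity of the gradient term, $\limsup|z_n(\Theta)-z(\Theta)|\le1$.

The same argument applies to the solutions of the equation linearized at $Y$ in the plane with initial values $z_n(1)$, and these have the same limit $z$. At time $\Theta$, the two sequences thus differ by at most $2+o(1)$, a contradiction. ∎

**5.2. Growth of perturbations.** Choose $\mu_1\in(1,2)$ and $\mu_2\in(16,17)$ such that the circles with these radii do not meet the spectrum of $M$. Let $\Pi_i$ be the Riesz projection for the spectrum outside the $i$-th circle, and let $\Psi_i$ be the functional that Lemma 4.3 associates with it. The $\Pi_i$ commute with complex conjugation, and $\Pi_2\ne0$ by Theorem 4.4.

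We fix $k$ so large that Lemma 4.3 applies to $P=M^k$, $\Pi_i$ and $\theta_i=\mu_i^k$ for $i=1,2$, and that $2^k\ge\theta_1+1$. Let $\eta$ be given by Lemma 5.2.

Put $\Theta=4^k$, and call the negative integer powers of $\Theta$ *grid points*. Let $\tau_N$ be the smallest grid point with $4^{-N}\le\eta\tau_N$. It is comparable to $4^{-N}$. In the next two lemmas we assume the following.

**(A)** *We have $\bar y(0)=y_0$, and there are grid points $\tau_N<\tau<\tau^*\le\min(\eta,T)$ such that $\bar u=0$ on $(0,\tau)$ and $\|\tilde y\|_{L^4(\Omega\times(0,\tau^*))}\le\eta$.*

The first lemma says that a linearized response keeps growing unless it is small compared with the control.

LEMMA 5.3. *Assume (A). Let $h\in L^2(Q)^2$, $l\ge1$, and let $t$ be a grid point with $\tau_N\le t<\Theta^lt\le\tau^*$. Then*

$$\tfrac14\theta_1^l\,|z_h(t)|\le|z_h(\Theta^lt)|+C(\Theta^lt)^{1/2}\|h\|_2 .$$

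*Proof.* Write $z=z_h$. At every grid point $t\in[\tau_N,\tau^*)$, Lemmas 5.1 and 5.2 give

$$|z^\sharp(\Theta t)-M^kz^\sharp(t)|\le3|z(t)|+C\sqrt t\,\|h\|_2 .$$

Put $\varphi(t)=\Psi_1(z^\sharp(t))+C_1\sqrt t\,\|h\|_2$. Since $\sqrt\Theta\ge\theta_1+1$, Lemma 4.3 shows for large $C_1$ that

$$\varphi(\Theta t)\ge\theta_1\varphi(t)+\tfrac14\theta_1|z(t)| .$$

Lemma 5.1 on $(0,\tau_N)$ yields $|z(\tau_N)|\le C\sqrt{\tau_N}\,\|h\|_2$. After increasing $C_1$, we thus have $\varphi(\tau_N)\ge0$. By induction, $\varphi\ge0$ at all grid points of $[\tau_N,\tau^*]$, and $\varphi(\Theta^lt)\ge\frac14\theta_1^l|z(t)|$. The claim follows from $\Psi_1(v)\le|v|$. ∎

The second lemma produces a nonlinear response of fixed size from an exponentially small control.

LEMMA 5.4. *There are constants $\eta_0,C>0$, independent of $\tau$, such that the following holds under (A) for all $N\ge N_0(\tau)$. There is a control $h$, supported in $\{|x|<r_0\}\times[0,\tau_N]$, with*

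$$\|h\|_\infty\le C\tau^{-2}2^{-N},$$

*for which the solution of the difference equation with $z(0)=0$ satisfies*

$$\sup_{(0,\tau)}|z|\le C,\qquad|z(\tau)|=\eta_0,\qquad|z(\Theta\tau)|\ge4\eta_0 .$$

*Proof.* Let $t\in[\tau_N,\tau]$ be a grid point, and let $h=0$ on $I=(t,\Theta t)$. By Lemma 5.1, $\|z\|_I\le C|z(t)|$. A second application, with $F=-z\otimes z$, shows that $z$ differs by at most $C|z(t)|^2$ from the linearized solution with the same value at $t$. We choose $\eta_0$ with $C\eta_0\le1$. Lemmas 5.2 and 4.3 then give

$$\Psi_2(z^\sharp(\Theta t))\ge\theta_2\Psi_2(z^\sharp(t))+4|z(t)|\qquad\text{if }|z(t)|\le\eta_0 . \tag{5.2}$$

By density, there is a real solenoidal test field $v_0$ on $\mathbb R^2$ with $\Psi_2(v_0)=2$. For $0\le t\le\tau_N$ and $0\le\kappa\le1$, set

$$v(t)=\frac t{\tau_N}\,S_{1/\sqrt{\tau_N}}\,v_0,\qquad h=\kappa\big(v_t-\Delta v+(\hat Y_N\cdot\nabla)v+(v\cdot\nabla)\hat Y_N\big).$$

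For $t>\tau_N$, set $h=0$. The spatial support of $h$ lies in $\{|x|\le C\sqrt{\tau_N}\}$. By (4.6),

$$\|h\|_\infty\le C\kappa\,\tau_N^{-3/2},\qquad\int_0^T|h|\,dt\le C\kappa .$$

Hence $\|z\|_{(0,\tau_N)}\le C\kappa$.

On $(0,\tau_N)$, the field $z-\kappa v$ solves (2.4) with zero initial value, zero control and

$$F=-\kappa(\tilde y\otimes v+v\otimes\tilde y)-z\otimes z .$$

Both parts of Lemma 5.1 give $|z^\sharp(\tau_N)-\kappa v_0|\le C\kappa(\tau_N+\kappa)$. For large $N$ and small $\kappa$, we conclude that

$$\Psi_2(z^\sharp(\tau_N))\ge\kappa . \tag{5.3}$$

Write $\tau=\Theta^n\tau_N$ and $\kappa_*=\eta_0\theta_2^{-n}$. Since $\theta_2\ge\Theta^2$, we have $\kappa_*\le\eta_0(\tau_N/\tau)^2$. So (5.3) holds for all $\kappa\le\kappa_*$ once $N$ is large.

Let $m(\kappa)$ be the maximum of $|z|$ over the grid points in $[\tau_N,\tau]$. This function is continuous, and $m(0)=0$. If $m(\kappa_*)<\eta_0$, then (5.2) and (5.3) would give $|z(\tau)|\ge\theta_2^n\kappa_*=\eta_0$, a contradiction. Hence $m(\kappa)=\eta_0$ for some $\kappa\in(0,\kappa_*]$.

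For this $\kappa$, (5.2) shows that $\Psi_2(z^\sharp)$ stays positive and that $|z(\Theta t)|\ge4|z(t)|$ at all grid points $t\in[\tau_N,\tau]$. Thus $|z(\tau)|=\eta_0$ and $|z(\Theta\tau)|\ge4\eta_0$. Between grid points, $z$ is bounded by Lemma 5.1. Finally,

$$\|h\|_\infty\le C\kappa_*\tau_N^{-3/2}\le C\tau^{-2}\tau_N^{1/2}\le C\tau^{-2}2^{-N}. \qquad∎$$

## 6. Sharpness of the radius.

We return to the problem of Section 2. For some $\beta>0$, we assume that

$$u_{a,i}\le-\beta,\qquad u_{b,i}\ge\beta\qquad\text{a.e. in }Q,\quad i=1,2. \tag{6.1}$$

THEOREM 6.1. *There is an absolute constant $c_0>0$ with the following property. Given $\Omega$, $T$, $\gamma$ and $\beta$, there are constants $R_0$ and $C_*$ such that, for all $\nu\in(0,1]$, all $R\ge R_0$ and all bounds satisfying (6.1), one can find a solenoidal $y_0\in C_c^\infty(\Omega)^2$, targets $y_T,y_Q$, and a stationary pair $(\bar y,\bar u)$ for which the following statements hold.*

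*(i) The data satisfy*

$$\mathrm{Re}\le R,\qquad|y_T|+\|y_Q\|_2\le C_*\nu,\qquad J(\bar y,\bar u)\le C_*\nu^2 .$$

*(ii) For all $h\in L^2(Q)^2$,*

$$\mathcal L''[h]^2\ge\frac\gamma2\|h\|_2^2+|z_h(T)|^2+\|z_h\|_2^2 .$$

*(iii) There is an admissible pair $(y,u)$ with*

$$\|u-\bar u\|_\infty\le e^{-c_0R^2},\qquad J(y,u)\le J(\bar y,\bar u)-\nu^2,\qquad\max_{[0,T]}|y-\bar y|\ge\nu/C_* .$$

*Proof. Step 1: reduction to $\nu=1$.* After a translation, $\Omega$ contains a disc $\{|x|<r_0\}$. We replace every field $v(x,t)$, including the controls, bounds and targets, by $\nu^{-1/2}v(\sqrt\nu\,x,t)$. This gives a problem with viscosity one and the same $T$, $\gamma$ and $\mathrm{Re}$.

All $L^2$-norms are divided by $\nu$, and $J$ and $\mathcal L''$ are divided by $\nu^2$. The $L^\infty$-norms do not decrease. The new domain still contains the disc, and (6.1) is preserved. It therefore suffices to treat $\nu=1$, with constants that depend on the domain only through $r_0$.

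*Step 2: the stationary pair.* Let $\tau$ be a small grid point and $\Lambda=\log(1/\tau)$. Let $l$ be the least integer with $\theta_1^l\ge\Lambda^2$, and put

$$t_0=\tau,\qquad t_1=\Theta\tau,\qquad t_2=\Theta^lt_1 .$$

Below, $C$ denotes constants independent of $\tau$ and $N$. In particular, $t_2\le\Lambda^C\tau$. We shall first fix $\tau$ small, and then take $N$ large depending on $\tau$.

Let $\phi_0$ equal $\Lambda^2$ on $(t_0,t_1)$, $-1$ on $(t_1,t_2)$, and zero elsewhere. Choose $\phi\in C_c^\infty(t_0,t_2)$ with

$$|\phi|\le\Lambda^2,\qquad\int|\phi-\phi_0|\,\frac{dt}t\le\tau .$$

We define $\bar\lambda=\phi(t)\hat Y$, and let $\bar u$ be the pointwise projection of $-\bar\lambda/\gamma$ onto the box. Neither depends on $N$. Let $\bar y$ be the state for the control $\bar u$ and the initial value $y_0=\hat Y_N(0)$. As targets we take

$$y_T=\bar y(T),\qquad y_Q=\bar y+\bar\lambda_t+\Delta\bar\lambda+(\nabla\bar\lambda+\nabla\bar\lambda^T)\,\bar y .$$

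The field $\bar\lambda$ is smooth and solenoidal, with compact support in $Q$. Testing (2.4) with it gives (2.6). Hence $\bar\lambda$ is the adjoint state, and $(\bar y,\bar u)$ is stationary.

The box contains zero, so $|\bar u(t)|\le|\bar\lambda(t)|/\gamma$. By (5.1),

$$\int_0^T|\bar u|\,dt\le\Lambda^C\tau . \tag{6.2}$$

We apply Lemma 5.1(ii) on $(0,t_0)$. On $(t_0,t_2)$ we apply Lemma 5.1(i) to $\tilde y$, with reference state $\hat Y_N$ and force $\bar u-f_N$. Together with (4.6), this gives for large $N$

$$\|\tilde y\|_{(0,t_2)}+\|\bar y-\hat Y\|_{L^4(\Omega\times(t_0,t_2))}\le\Lambda^C\tau . \tag{6.3}$$

For small $\tau$, assumption (A) therefore holds with $\tau^*=t_2$.

By (5.1) and (6.3), we have $|\bar y(t)|^2\le C\log(2+1/t)$ on $(0,t_0]$. By (2.3), it follows that $|\bar y(t)|^2\le C\Lambda$ on $[t_0,T]$. Consequently $|y_T|$, $\|y_Q\|_2$ and $J(\bar y,\bar u)$ are bounded independently of $N$.

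*Step 3: the second-order term.* Let $z$ solve either the linearized equation or the difference equation, with control $h$. For $i=0,1$, put

$$D_i=\frac12|z(t_{i+1})|^2-\frac12|z(t_i)|^2+\int_{t_i}^{t_{i+1}}\big(|\nabla z|^2-(h,z)\big)\,dt .$$

By (2.5), $D_i=-\int_{t_i}^{t_{i+1}}b(z,\bar y,z)\,dt$. Therefore

$$\int_0^Tb(z,\bar\lambda,z)\,dt=D_1-\Lambda^2D_0+\mathcal R, \tag{6.4}$$

where

$$\mathcal R=\int(\phi-\phi_0)\,b(z,\hat Y,z)\,dt+\int\phi_0\,b(z,z,\bar y-\hat Y)\,dt .$$

From (5.1), (6.3) and Lemma 5.1, we obtain

$$|\mathcal R|\le\Lambda^C\tau\Big(|z(t_0)|+\int_{t_0}^{t_2}|h|\,dt\Big)^2. \tag{6.5}$$

*Step 4: coercivity.* Let $z=z_h$ with arbitrary $h\in L^2(Q)^2$. Put

$$\zeta=|z(t_0)|+|z(t_1)|,\qquad m=\sqrt{t_2}\,\|h\|_2\ \ge\int_0^{t_2}|h|\,dt .$$

Lemma 5.3, applied at $t_0$ and at $t_1$, gives $\Lambda^2\zeta/8\le|z(t_2)|+Cm$. Hence

$$\frac12|z(t_2)|^2\ge\frac{\Lambda^4}{256}\,\zeta^2-Cm^2 .$$

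Lemma 5.1 gives $D_0\le C(\zeta^2+m^2)$, and also

$$\int_{t_1}^{t_2}|(h,z)|\,dt\le\Lambda^Cm(\zeta+m)\le\zeta^2+2\Lambda^{2C}m^2 .$$

We insert these bounds and (6.5) into (6.4). For small $\tau$, and with new constants $C$, the result is

$$\int_0^Tb(z,\bar\lambda,z)\,dt\ge\Big(\frac{\Lambda^4}{256}-C\Lambda^2\Big)\zeta^2-\Lambda^C\tau\|h\|_2^2\ge-\frac\gamma4\|h\|_2^2 .$$

This proves (ii).

*Step 5: the better control.* Take $h$ and $z$ from Lemma 5.4, and put $u=\bar u+h$ and $y=\bar y+z$. On the support of $h$, both $\bar u$ and $\bar\lambda$ vanish. For large $N$ we have $\|h\|_\infty\le\beta$ and $\frac\gamma2\|h\|_2^2\le1$. Thus $u$ is admissible, and (2.7) gives

$$J(y,u)-J(\bar y,\bar u)\le1+\mathcal Q(z).$$

Lemma 5.4 yields $D_0\ge\frac12(16-1)\eta_0^2\ge7\eta_0^2$.

Since $|z(t_0)|=\eta_0$, both $|y(t_0)|^2$ and $|\bar y(t_0)|^2$ are at most $C\Lambda$. After $t_0$, both states are driven by $\bar u$. We apply (2.3) and (6.2) to each of them and find

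$$\sup_{[t_0,T]}|z|^2+\int_{t_0}^T|\nabla z|^2\,dt\le C\Lambda .$$

This saturation bound is what distinguishes the difference equation from the linearized one. Together with $|z|\le C$ on $(0,t_0)$, it shows that $|z(T)|^2$, $\|z\|_2^2$ and $D_1$ are all at most $C\Lambda$. By (6.4) and (6.5),

$$\mathcal Q(z)\le C\Lambda-7\eta_0^2\Lambda^2\le-2$$

for small $\tau$. Hence $J(y,u)\le J(\bar y,\bar u)-1$.

*Step 6: choice of $N$.* None of the smallness conditions on $\tau$ involves $N$. We fix $\tau$ and set

$$N=\lfloor R^2/(2e_0)\rfloor,\qquad c_0=1/(4e_0).$$

For large $R$, (5.1) and (6.2) give $\mathrm{Re}\le(e_0N+C)^{1/2}+1\le R$. Moreover,

$$\|h\|_\infty\le C\tau^{-2}2^{-N}\le e^{-c_0R^2}.$$

Since $|z(t_0)|=\eta_0$, statements (i) and (iii) follow. ∎

Theorems 3.2 and 6.1 together determine the worst case. Fix $\Omega$, $T$, $\gamma$, $q$ and bounds satisfying (6.1). Fix also

$$0<\varepsilon\le1,\qquad0<\delta\le\min\{1,\tfrac\gamma2(\operatorname{vol}Q)^{1-2/q}\},\qquad J_0\ge C_* .$$

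Consider all data $y_0,y_T,y_Q$ and all stationary pairs that satisfy (SSC) with these $\varepsilon,\delta$ and have $\mathrm{Re}\le R$ and $J(\bar y,\bar u)\le J_0$. Let $\rho_\nu(R)$ be the supremum of all $\rho$ such that each of these pairs is optimal among the admissible pairs with $\|u-\bar u\|_s\le\rho$.

COROLLARY 6.2. *Under these assumptions, there are $c,C>0$ such that*

$$c\,\nu^{10}e^{-20R^2}\le\rho_\nu(R)\le C\,e^{-c_0R^2}\qquad\text{for all }0<\nu\le1,\ R\ge R_0 .$$

*In particular, $-\log\rho_\nu(R)$ has exact order $R^2$ as $R\to\infty$ for fixed $\nu$, and $-\log\rho_\nu(1/\nu)$ has exact order $\nu^{-2}$ as $\nu\to0$.*

*Proof.* The lower bound is Theorem 3.2. By Hölder's inequality, Theorem 6.1(ii) implies (SSC) with the given $\varepsilon$ and $\delta$. Parts (i) and (iii) then give the upper bound. ∎

REMARK 6.3. *In the example, the Lipschitz constant of the control-to-state map from $U_{ad}$ to $C([0,T];H)$ is at least $\nu e^{c_0R^2}/C_*$, even for the $L^\infty$-norm on the controls. So the exponential dependence on $|y_0|^2/\nu^2$ in [17, Lemma 4.4] is necessary as well. Moreover, a method that never increases the cost cannot converge to $\bar u$ when it is started at the control $u$ of (iii).*

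REMARK 6.4. *The initial velocity of the example has structures of size $\exp(-cR^2)$, so its higher Sobolev norms are exponentially large. We make no claim about the radius under additional bounds on such norms, or about the steady-state problem. The constant $c_0$ comes from compactness arguments and is not explicit.*

## REFERENCES

[1] D. Albritton, E. Brué, and M. Colombo. Non-uniqueness of Leray solutions of the forced Navier-Stokes equations. *Ann. of Math.*, 196:415–455, 2022.

[2] D. Albritton, J. Guillod, M. Korobkov, and X. Ren. Forward self-similar solutions to the 2D Navier-Stokes equations. arXiv:2601.03161, 2026.

[3] E. Casas and K. Chrysafinos. A discontinuous Galerkin time-stepping scheme for the velocity tracking problem. *SIAM J. Numer. Anal.*, 50:2281–2306, 2012.

[4] E. Casas and K. Kunisch. Optimal control of the 2D evolutionary Navier-Stokes equations with measure valued controls. arXiv:2007.03991, 2020.

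[5] E. Casas and F. Tröltzsch. Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.*, 22:261–279, 2012.

[6] M. P. Coiculescu. Non-uniqueness of weak solutions to the unforced two-dimensional Euler equations with vorticity in $L^1\cap L^p$, Part I: A compactness criterion and the linear analysis. arXiv:2610.30655, 2026.

[7] M. P. Coiculescu and S. Palasek. Non-uniqueness of smooth solutions of the Navier-Stokes equations from critical data. arXiv:2503.14699, 2025.

[8] W. A. Coppel. *Dichotomies in stability theory*, volume 629 of *Lecture Notes in Mathematics*. Springer, Berlin, 1978.

[9] A. Domínguez Corella, N. Jork, Š. Nečasová, and J. S. H. Simon. Stability analysis of the Navier-Stokes velocity tracking problem with bang-bang controls. arXiv:2307.07283, 2023.

[10] P. G. Drazin and L. N. Howard. The instability to long waves of unbounded parallel inviscid flow. *J. Fluid Mech.*, 14:257–283, 1962.

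[11] Z. C. Feng and Y. C. Li. Short term unpredictability of high Reynolds number turbulence – rough dependence on initial data. arXiv:1702.02993, 2017.

[12] M. Hinze and K. Kunisch. Second order methods for optimal control of time-dependent fluid flow. *SIAM J. Control Optim.*, 40:925–946, 2001.

[13] L. N. Howard. Note on a paper of John W. Miles. *J. Fluid Mech.*, 10:509–512, 1961.

[14] H. Jia and V. Šverák. Are the incompressible 3d Navier-Stokes equations locally ill-posed in the natural energy space? *J. Funct. Anal.*, 268:3734–3766, 2015.

[15] Y. C. Li. The distinction of turbulence from chaos – rough dependence on initial data. arXiv:1306.0470, 2013.

[16] R. Temam. *Navier-Stokes equations*. North Holland, Amsterdam, 1979.

[17] F. Tröltzsch and D. Wachsmuth. Second-order sufficient optimality conditions for the optimal control of Navier-Stokes equations. *ESAIM Control Optim. Calc. Var.*, 12:93–119, 2006. Results are cited with the numbering of the preprint.

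[18] M. Vishik. Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid. Part I. arXiv:1805.09426, 2018.
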